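# Faster Sum Queries for Analytic Locally Dominating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum query asks for $\sum_{p\in P}F(\|p-q\|)$ within relative error $\epsilon$. Here $P$ is a preprocessed set of $n$ points in $\mathbb R^d$, and $F$ is a fixed positive non-increasing function that loses at most a constant factor when the distance doubles. Sampling takes about $d/\epsilon^2$ time per query. To our knowledge, a smaller power of $1/\epsilon$ in high dimensions has been published only for positive definite functions. We treat every such $F$ that is analytic uniformly over all scales. For any fixed $\gamma>0$, we answer a non-adaptive query with high probability in $\tilde O(d+\sqrt d\,\epsilon^{-1-\gamma})$ time. Queries given as a batch cost $\tilde O((d+d^{1/3}\epsilon^{-2/3})^{1+\gamma})$ each. Both bounds require a setup cost that is nearly linear in $n$ and polynomial in $d/\epsilon$, and neither depends on the aspect ratio. For every other $F$ in the class, a batch exponent of $1/\epsilon$ below 1 would give a non-uniform subquadratic algorithm for Orthogonal Vectors on infinitely many input sizes.

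**Keywords and phrases** Sum Query, Local Domination, Kernel Density Estimation, Analytic Function, High Dimensions

## 1 Introduction

Let $P$ be a set of $n\ge2$ distinct points in $\mathbb R^d$, where $d$ may be large. The *sum query* problem is to preprocess $P$ so that
$$S(q)=\sum_{p\in P}F(\|p-q\|)$$
can be estimated quickly, within relative error $\epsilon$, for a query point $q$. With $F(x)=x^{-2}$ the sum is the light received at $q$ from unit sources. With $F(x)=1/(1+x^s)$ it is a kernel density estimate. Such functions are *locally dominating*: a few points near $q$ may carry most of the sum.

Huang and Xu [8] studied the problem under the following assumptions.

1. $F$ is positive and finite on $(0,\infty)$, while $F(0)=\infty$ is allowed.
2. $F$ is non-increasing.
3. $F(x)\le\Delta F(2x)$ for some constant $\Delta\ge1$ and all $x>0$.

With $t=\log_2\Delta$, these give $F(x)\le\Delta\lambda^tF(\lambda x)$ for all $\lambda\ge1$. For any $c>0$, their structure has query time $n^{1/2+c}$ and construction time $n^{1+c}$, up to factors polynomial in $d/\epsilon$.

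Later work nearly removed $n$ from the query time. Backurs, Charikar, Indyk and Siminelakis [3] obtained $d/\epsilon^2$, up to logarithmic factors in $n$ and in the aspect ratio $\Phi$ of the points. The main remaining cost is therefore the sampling rate $1/\epsilon^2$. Charikar, Kapralov and Waingarten [4] lowered it for *positive definite* $F$. Their query time is $(d\log(n\Phi/\epsilon\mu))^{O(t)}/\epsilon$ when $S(q)\ge\mu n$. Positive definiteness excludes simple functions such as $1/(1+x^s)$ with $s>2$.

We replace it by a regularity condition. Put $G(u)=F(\sqrt u)$. We call $F$ *uniformly analytic* if $G$ is infinitely differentiable and, for some constant $A\ge1$,
$$|G^{(j)}(u)|\le A^{j+1}\,j!\,u^{-j}G(u)\qquad(u>0,\ j\ge0).\tag{1}$$
By Cauchy's estimate, it suffices that for some fixed $\delta>0$, $G$ is holomorphic and $O(G(u))$ on each disc $|z-u|\le\delta u$. This covers $x^{-s}$ and $1/(1+x^s)$ for every $s>0$. It also covers every $F$ with Properties 1–3 that is positive definite in all dimensions. Indeed, $G$ is then the Laplace transform of a positive measure [16], so $|G(z)|\le G(\operatorname{Re}z)$.

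**Our Result:** Fix $F$ with Properties 1–3 and a constant $\gamma>0$. Theorem 11 gives the following bounds, where $C$ depends on $F$ and $\gamma$. Queries are chosen independently of the random choices, and each answer is correct with probability at least $1-1/n$.

- For every such $F$, a query takes $\tilde O(d/\epsilon^2)$ time after $\tilde O(dn)$ preprocessing. Compared with [3], the new feature here is that $\Phi$ does not appear.
- For uniformly analytic $F$, a query takes $\tilde O(d+\sqrt d\,\epsilon^{-1-\gamma})$ time after $\tilde O(dn\epsilon^{-C})$ preprocessing.
- For uniformly analytic $F$, a batch of $N$ queries takes $\tilde O\big(n(d/\epsilon)^C+N(d+d^{1/3}\epsilon^{-2/3})^{1+\gamma}\big)$ time in total.

The last two bounds are our main contribution. Apart from the time to read $q$ and the loss $\gamma$, they replace the sampling cost $d/\epsilon^2$ by its square root and its cube root.

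Theorem 14 explains why the batch bound assumes (1). If (1) fails, a batch exponent below 1 yields a subquadratic algorithm for Orthogonal Vectors. That algorithm is non-uniform and works for infinitely many input sizes.

The bounds are asymptotic, and our $C$ is exponential in $1/\gamma$. For positive definite $F$ and a single query, we reduce the factor $d^{O(t)}$ of [4] to $\sqrt d$, but pay a factor $\epsilon^{-\gamma}$ and a larger power of $1/\epsilon$ in space. The batch bound lowers the exponent of $1/\epsilon$ for those functions too.

Throughout, $\tilde O$ hides a power of $\log(nd/\epsilon)$ that may depend on $F$ and $\gamma$. Real arithmetic, rounding, evaluating $F$, and drawing a uniform or Gaussian number each take unit time.

**Our Technique:** We first split the sum into a few blocks, in each of which all distances to $q$ are comparable. Within a block, we project $q$ to low dimension and round it to a grid. The grid point determines the distances from $q$ to a sample of the block within a small constant error. Given this information, a polynomial of degree only $O(\gamma\log(1/\epsilon))$ recovers each term to accuracy $\epsilon$. Polynomials of such low degree can be sketched at almost no loss, and we store one sketch per grid point. A second, much smaller sample corrects the error of the sketch.

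**Related Work:** Discrepancy-based core-sets achieve the rate $1/\epsilon$ with additive error for positive definite kernels [14]. For such radial kernels, fast random features give query time $\tilde O(d+1/\epsilon^2)$, again with additive error [12].

Several of our ingredients come from earlier work. Partitions combined with local expansions underlie the fast multipole method [6]. Tables over a grid in a random projection, as well as ring separators, appear in [9], and our table is a form of approximate Voronoi diagram [7]. Random balls and shells are used for kernel sums in [4]. Our sketch is TensorSketch [13, 2]. The correction by a sample is a control variate, similar to the debiasing protocol of [5]. The identity used for batches has the form of the doubly robust estimator of [10], and tensor powers were combined with fast matrix multiplication in [17]. The hardness proof builds on [15], and polynomial approximability was linked to the hardness of kernel sums in [1].

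## 2 Query Algorithm by Lookup and Sketching

A *block* is a pair $(Z,\ell)$ with $\emptyset\ne Z\subseteq P$ and $\ell>0$. It *fits* $q$ if
$$\ell\le\|p-q\|\le L\ell\qquad\text{for all }p\in Z,$$
where $L=O(\log^{3/2}n)$ is fixed in Section 3. Most of this section concerns one block. We write $f_p=F(\|p-q\|)$ and $S_Z=\sum_{p\in Z}f_p$. In a block that fits $q$, any two terms are within a factor $\Lambda=\Delta L^t$ of each other.

### 2.1 Starting Point: Sampling with a Correction

Suppose that we have estimates $\tilde f_p$ of the terms, with relative mean square error $1/M$, whose sum is cheap to compute. It then remains to estimate the sum of the differences $f_p-\tilde f_p$. Doing so from $r$ samples gives relative mean square error about $1/(rM)$. Hence only the product $rM$ has to reach $1/\epsilon^2$.

For powers of inner products, the following known sketch supplies such estimates. We include its short proof.

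▶ **Lemma 1** (TensorSketch [13, 2]). *For integers $j\ge0$ and $D\ge1$ there is a random map $K_j:\mathbb R^{d+2}\to\mathbb R^D$, computable in $O((j+1)(d+D\log 2D))$ time, such that for all $a,b$,*
$$\mathbb E\big(\langle K_ja,K_jb\rangle-\langle a,b\rangle^j\big)^2\le 3^j\|a\|^{2j}\|b\|^{2j}/D .$$
*For $j=0$ the inner product is exactly 1.*

**Proof.** Choose independent uniform signs $\chi_l(i)$ and residues $\alpha_l(i)$ modulo $D$. Let $K_ja$ be the coefficient vector of
$$\prod_{l=1}^j\sum_i\chi_l(i)a_iX^{\alpha_l(i)}\pmod{X^D-1},$$
computed by the fast Fourier transform. Then $\langle K_ja,K_jb\rangle$ is the sum, over all index tuples $(i_l)$ and $(i'_l)$, of
$$\Big(\prod_l a_{i_l}b_{i'_l}\chi_l(i_l)\chi_l(i'_l)\Big)\,\mathbf 1\Big[\sum_l\alpha_l(i_l)\equiv\sum_l\alpha_l(i'_l)\Big].$$

Group the terms by $I=\{l:i_l\ne i'_l\}$. Summing over the positions outside $I$ gives the factor $\langle a,b\rangle^{j-|I|}$, so $I=\emptyset$ contributes $\langle a,b\rangle^j$.

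In what remains, distinct monomials in the signs are orthogonal. Each monomial belonging to $I$ occurs in $2^{|I|}$ terms, and each indicator has mean $1/D$. By Cauchy–Schwarz, $I$ contributes at most $2^{|I|}\|a\|^{2j}\|b\|^{2j}/D$ to the mean square error. Now sum over $I$. ◀

### 2.2 Lowering the Degree: Lookup in a Random Projection

A squared distance is an inner product in dimension $d+2$, so Lemma 1 applies to any polynomial approximation of $G$. Its error, however, grows exponentially with the degree. On an interval such as $[u,2u]$, accuracy $\epsilon$ generally needs degree $\Theta(\log(1/\epsilon))$. The resulting loss is a power of $1/\epsilon$ that depends on $F$ and can cancel the gain.

We therefore give each point its own polynomial, valid on a much shorter interval. This requires a coarse estimate of each distance, which a random projection provides.

▶ **Lemma 2** (Johnson–Lindenstrauss, see [9]). *Let $0<\eta<1/2$ and $m\ge2$. For some $h=O(\eta^{-2}\log m)$, an $h\times d$ matrix $\Pi$ with independent $N(0,1/h)$ entries preserves the lengths of any $m$ fixed vectors within a factor $1\pm\eta$, with probability at least $0.99$.*

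We take $\eta$ constant and apply the lemma to a sample of $\tilde O(1/\epsilon^2)$ points. The rounded projection of $q$ then has only $(\epsilon^{-1}\log n)^{O(1)}$ relevant values, and we can prepare for all of them.

### 2.3 Algorithm for Sum Query

Let $F$ satisfy (1), and let $0<\gamma\le1$ and $0<\epsilon\le1/2$. Set
$$B=126A,\qquad k=\lceil\gamma\log_B(1/\epsilon)\rceil,\qquad \eta=\frac{B^{-1/\gamma}}{16A},\qquad T=\frac{B^k}{\epsilon}\le B\epsilon^{-1-\gamma},$$
$$m=\lceil100\Lambda/\epsilon^2\rceil,\qquad \Gamma=\lceil400\Delta^2A^2\Lambda\rceil,\qquad D=\lceil T\sqrt d\,\rceil,\qquad r=\Gamma\lceil T/\sqrt d\,\rceil .$$

Draw a list $Y$ of $m$ independent uniform points of $Z$, treating repeated entries as different elements. Draw $p_1,\dots,p_r$ independently and uniformly from $Y$. For $p\in Y$, put
$$w_p=\frac1m-\frac{|\{i:p_i=p\}|}{r}.$$
Independently draw $\Pi$ as in Lemma 2 and $K_0,\dots,K_{k-1}$ as in Lemma 1.

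A *scale* is a number $\sigma=2^i\ell/4$ with integer $0\le i\le\log_2(4L)$. Its grid is $(\eta\sigma/\sqrt h)\mathbb Z^h$. A *key* is a pair $(\sigma,z)$, with $z$ on that grid, such that
$$\sigma\le\min_{p\in Y}\|z-\Pi p\|\le5\sigma .$$

For each key, let $\rho_p=\|z-\Pi p\|$, and let $c\in Y$ minimize $\rho_p$. Define
$$\phi(p)=\frac{\big(\|p-c\|^2-\rho_p^2,\ -2\rho_c(p-c),\ \rho_c^2\big)}{\rho_p^2},\qquad
\psi(q)=\Big(1,\ \frac{q-c}{\rho_c},\ \frac{\|q-c\|^2}{\rho_c^2}\Big).$$
These vectors satisfy
$$x_p:=\langle\phi(p),\psi(q)\rangle=\|p-q\|^2/\rho_p^2-1 .$$

Let $g_p(y)=\sum_{j<k}a_{p,j}y^j$ interpolate $y\mapsto G(\rho_p^2(1+y))$ at $k$ fixed distinct points of $[-4\eta,4\eta]$. The keys are kept in a search tree. With each key we store $c$, $\rho_c$ and the vectors
$$W_j=\sum_{p\in Y}w_p\,a_{p,j}\,K_j\phi(p)\qquad(0\le j<k).$$
None of the stored data depends on $q$.

**Algorithm 1** BlockSum$(q)$

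*Input:* A query point $q$. *Output:* An estimate of $S_Z$.

1. For each scale $\sigma$, round $\Pi q$ to a nearest point $z$ of its grid.
2. Take the first pair $(\sigma,z)$ that is a key. If there is none, return 0.
3. Compute $\psi(q)$ for this key, and compute
$$\hat\mu=\frac1r\sum_{i=1}^rf_{p_i}+\sum_{j<k}\langle W_j,K_j\psi(q)\rangle .$$
4. Return $|Z|\hat\mu$.

### 2.4 Algorithm Analysis

Fix a query $q$ that the block fits, and let $\mu=\frac1m\sum_{p\in Y}f_p$.

▶ **Definition 3.** The *Good Projection Condition* holds if

1. $\big||Z|\mu-S_Z\big|\le\epsilon S_Z$, and
2. $(1-\eta)\|p-q\|\le\|\Pi(p-q)\|\le(1+\eta)\|p-q\|$ for all $p\in Y$.

▶ **Lemma 4.** *The good projection condition holds with probability at least $0.98$.*

**Proof.** For a uniform $p\in Z$ we have $\mathbb Ef_p^2\le\Lambda(\mathbb Ef_p)^2$. By Chebyshev's inequality, Part 1 fails with probability at most $\Lambda/(m\epsilon^2)\le0.01$. Part 2 follows from Lemma 2. ◀

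▶ **Lemma 5.** *There are $m^{O(1)}$ keys, and they can be listed in $dm^{O(1)}$ time. Under the good projection condition, Algorithm 1 finds a key, and for that key and every $p\in Y$,*
$$|x_p|\le4\eta\le1/5,\qquad \|\phi(p)\|\le6,\qquad\|\psi(q)\|\le2 .$$

**Proof.** Fix $\sigma$ and $p$. The grid cubes centered within distance $5\sigma$ of $\Pi p$ lie in a ball of radius $6\sigma$, whose volume is at most $(30\sigma/\sqrt h)^h$. Hence there are at most $(30/\eta)^h=m^{O(1)}$ such centers. A search through grid neighbors, starting from the grid point nearest to $\Pi p$, lists them. There are $O(\log L)$ scales. This is $O(m)$, since we may assume $\Delta\ge2$, and then $m\ge L$.

Assume the good projection condition. Then $\min_p\|\Pi(p-q)\|$ lies in $[\ell/2,2L\ell]$, and so in $[2\sigma,4\sigma)$ for some scale $\sigma$. Rounding moves $\Pi q$ by at most $\eta\sigma/2$, so this scale yields a key.

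Whichever key is used, $\rho_p\ge\sigma$. Thus $\|\Pi(p-q)\|$ is within $\eta\rho_p/2$ of $\rho_p$, and
$$\frac{1-\eta/2}{1+\eta}\le\frac{\|p-q\|}{\rho_p}\le\frac{1+\eta/2}{1-\eta}.$$
Since $\eta\le1/20$, squaring gives $|x_p|\le4\eta$.

It follows that $\|q-c\|^2\le1.2\rho_c^2$. As $\rho_c\le\rho_p$, we also get $\|p-c\|^2\le(\|p-q\|+\|q-c\|)^2\le4.8\rho_p^2$. Therefore $\|\psi(q)\|^2\le1+1.2+1.2^2<4$ and $\|\phi(p)\|^2\le3.8^2+4\cdot4.8+1<36$. ◀

The next lemma is the reason for the lookup. Shrinking $\eta$ improves the approximation, while the base of the coefficient bound stays the same.

▶ **Lemma 6.** *Under the good projection condition, every $p\in Y$ satisfies*
$$|g_p(x_p)-f_p|\le\Delta A\epsilon f_p,\qquad \sum_{j<k}|a_{p,j}|\le\Delta A(3A)^kf_p .$$

**Proof.** Let $\Psi(y)=G(\rho_p^2(1+y))$, so that $\Psi(x_p)=f_p$. For $|y|\le4\eta$ we have $\rho_p^2(1+y)\ge\|p-q\|^2/4$, and hence $\Psi(y)\le\Delta f_p$. By (1),
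$$|\Psi^{(j)}(y)|/j!\le\Delta A(2A)^jf_p\qquad(|y|\le4\eta).\tag{2}$$
The remainder formula for interpolation bounds the error at $x_p$ by
$$\Delta A(2A)^k(8\eta)^kf_p=\Delta AB^{-k/\gamma}f_p\le\Delta A\epsilon f_p .$$

For the coefficients, write $g_p$ in Newton form. Its divided difference of order $j$ obeys the bound in (2). The corresponding basis polynomial has coefficients of total absolute value at most $(1+4\eta)^j\le1.2^j$. Finally, $\sum_{j<k}(2.4A)^j\le(3A)^k$. ◀

▶ **Lemma 7.** *A block can be preprocessed in $\tilde O(d\epsilon^{-O(1)})$ time so that Algorithm 1 takes $\tilde O(d+\sqrt d\,\epsilon^{-1-\gamma})$ time. If the block fits $q$, the output is within $3\epsilon S_Z$ of $S_Z$ with probability at least $0.97$.*

**Proof.** Each key is prepared in $\tilde O(m(d+D))$ time, so Lemma 5 gives the preprocessing bound. A query costs $\tilde O(d+D+dr)=\tilde O(d+T\sqrt d)$.

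Fix $Y$ and $\Pi$ satisfying the good projection condition. This fixes the key. Write $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$, and let $E_j(p)=\langle K_j\phi(p),K_j\psi(q)\rangle$. Since $12\sqrt3<21$, Lemmas 1 and 5 give
$$\operatorname{rms}(E_j(p)-x_p^j)\le21^j/\sqrt D.\tag{3}$$
The rest of the proof uses only that the $E_j(p)$ are independent of $p_1,\dots,p_r$ and that, for some $M$,
$$\operatorname{rms}(E_j(p)-x_p^j)\le42^j/\sqrt M,\qquad r\ge\Gamma,\qquad rM\ge\Gamma T^2.\tag{4}$$
Here (4) holds with $M=D$.

Put $\tilde f_p=\sum_{j<k}a_{p,j}E_j(p)$. By Lemma 6, Minkowski's inequality and $42\cdot3A=B$,
$$\operatorname{rms}(\tilde f_p-f_p)\le\Delta Af_p\big(\epsilon+B^k/\sqrt M\big)=\Delta A\epsilon f_p\big(1+T/\sqrt M\big).$$
The algorithm computes
$$\hat\mu=\frac1r\sum_if_{p_i}+\sum_{p\in Y}w_p\tilde f_p=\frac1m\sum_{p\in Y}\tilde f_p+\frac1r\sum_i(f_{p_i}-\tilde f_{p_i}).\tag{5}$$
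Given the sketches, $\hat\mu$ has mean $\mu$ and variance at most $\frac1{rm}\sum_p(f_p-\tilde f_p)^2$. Also $\frac1m\sum_pf_p^2\le\Lambda\mu^2$. Averaging over the sketches, we obtain
$$\mathbb E(\hat\mu-\mu)^2\le\frac{2\Delta^2A^2\Lambda\,\epsilon^2\mu^2}{r}\Big(1+\frac{T^2}M\Big)\le\frac{\epsilon^2\mu^2}{100}.$$
So $|\hat\mu-\mu|\le\epsilon\mu$ with probability at least $0.99$. Together with Lemma 4, this proves the claim. ◀

For a batch, we replace the stored vectors $W_j$ by matrices. A $D\times D$ matrix holds $D^2$ numbers, yet it can be applied to many vectors at a cost close to $D$ per vector.

▶ **Lemma 8** (Lotti and Romani [11]). *For every $\gamma>0$ there is an integer $b$ such that a $D\times D$ matrix can be multiplied by a $D\times D^b$ matrix in $O(D^{b+1+\gamma})$ arithmetic operations.*

▶ **Lemma 9.** *A batch of $N$ queries to one block can be answered, each with the guarantee of Lemma 7, in total time*
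$$\tilde O\big((d/\epsilon)^{O(1)}+N(d+d^{1/3}\epsilon^{-2/3})^{1+3\gamma}\big).$$

**Proof.** Keep the keys and polynomials, but now set
$$D=\lceil(T/d)^{2/3}\rceil,\qquad D'=(d+2)D,\qquad r=\Gamma D'.$$
Draw sketches $K_j$ of dimension $D$ and, independently, sketches $K'_j$ of dimension $D'$. For a fixed $p$, write $x=x_p$ and
$$U_j=\langle K_j\phi(p),K_j\psi(q)\rangle,\qquad V_j=\langle K'_j\phi(p),K'_j\psi(q)\rangle .$$
We use the estimator (5) with
$$E_j(p)=U_j+\sum_{i=0}^{j-1}(xU_i-U_{i+1})V_{j-1-i}.\tag{6}$$

*Accuracy.* If each $V_l$ in (6) were $x^l$, the expression would telescope to $x^jU_0=x^j$. Therefore
$$E_j(p)-x^j=\sum_{i=0}^{j-1}(xU_i-U_{i+1})(V_{j-1-i}-x^{j-1-i}).$$
The two factors in each summand are independent. The first equals $x(U_i-x^i)-(U_{i+1}-x^{i+1})$, so by (3) its rms is at most $2\cdot21^{i+1}/\sqrt D$. The rms of the second is at most $21^{j-1-i}/\sqrt{D'}$. Hence
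$$\operatorname{rms}(E_j(p)-x^j)\le 2j\,21^j/\sqrt{DD'}\le42^j/\sqrt{DD'} .$$
Since $rDD'\ge\Gamma d^2D^3\ge\Gamma T^2$, condition (4) holds with $M=DD'$.

*Time.* We have $U_j=U_jV_0$ and
$$xU_i=\langle\phi(p)\otimes K_i\phi(p),\ \psi(q)\otimes K_i\psi(q)\rangle .$$
So every term in the expansion of (6) is, up to sign, a product $\langle u(p),u'(q)\rangle\langle v(p),v'(q)\rangle$ of vectors of dimension at most $D'$. Each vector is computable in $\tilde O(D')$ time. The term contributes $\pm u'(q)^{\top}Wv'(q)$ to $\sum_pw_p\tilde f_p$, where
$$W=\sum_{p\in Y}w_p\,a_{p,j}\,u(p)v(p)^{\top}.$$
We store these $O(k^2)$ matrices with each key. The values $f_{p_i}$ are obtained from the inner products $\langle p_i,q\rangle$, that is, by applying $\Gamma$ further matrices of size $D'\times d$ to $q$.

Pad all matrices to size $D'\times D'$. Sort the queries by key, split those with a common key into groups of $D'^{\,b}$, and apply Lemma 8 to each group. Full groups cost $\tilde O(D'^{\,1+\gamma})$ per query. Each key has at most one incomplete group, so these groups and the preprocessing together cost $\tilde O((d/\epsilon)^{O(1)})$. Finally, $D'=O(d+d^{1/3}T^{2/3})$ and $(1+\gamma)^2\le1+3\gamma$. ◀

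It remains to reduce a query on $P$ to queries on blocks. The following lemma is proved in Section 3.

▶ **Lemma 10.** *Let $F$ have Properties 1–3. A randomized structure with the following guarantees for each fixed $q$ can be built in $\tilde O(dn)$ time.*

1. *In $\tilde O(d/\epsilon^2)$ time it estimates $S(q)$ within relative error $\epsilon$, with probability at least $0.88$.*
2. *If $F$ is uniformly analytic, it stores $\tilde O(n)$ blocks. In $\tilde O(d)$ time it returns $O(\log n\log(1/\epsilon))$ disjoint stored blocks and a number $S_0$. With probability at least $0.98$, these blocks fit $q$, and $S_0$ is within relative error $\epsilon$ of the contribution of the remaining points.*

We can now state the main theorem.

▶ **Theorem 11.** *Fix $F$ with Properties 1–3 and $\gamma>0$. There is a constant $C$ such that the following bounds hold for all $P$ and $0<\epsilon\le1/2$. In each case, every query $q$ chosen independently of the random choices is answered within relative error $\epsilon$ with probability at least $1-1/n$.*

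1. *A query takes $\tilde O(d/\epsilon^2)$ time after $\tilde O(dn)$ preprocessing.*
2. *If $F$ is uniformly analytic, a query takes $\tilde O(d+\sqrt d\,\epsilon^{-1-\gamma})$ time after $\tilde O(dn\epsilon^{-C})$ preprocessing.*
3. *If $F$ is uniformly analytic, $N$ queries given together take total time*
$$\tilde O\big(n(d/\epsilon)^C+N(d+d^{1/3}\epsilon^{-2/3})^{1+\gamma}\big).$$

**Proof.** It suffices to succeed with probability $0.88$, since we can return the median of $O(\log n)$ independent copies. Part 1 then follows from Lemma 10.

For the other parts, assume $\gamma\le1$ and use the parameters $\epsilon/3$ and $\gamma/3$. Give every stored block $O(\log(n/\epsilon))$ independent copies of the structure of Lemma 7, or of Lemma 9 for Part 3. Estimate each returned block by the median of its copies, and add these estimates to $S_0$.

Suppose that the guarantee of Lemma 10(2) holds. By a Chernoff bound and a union bound, all the medians have relative error at most $\epsilon$ with probability at least $0.98$. All contributions are nonnegative, so their sum has the same relative error. The time bounds follow because $\tilde O(n)$ blocks are stored and each query visits $\tilde O(1)$ of them. ◀

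## 3 Decomposition into Blocks using Random Spheres and Hyperplanes

We build a tree whose root holds $P$. A node holding a set $X$ with $|X|\ge2$ is split as follows.

1. Choose $c\in X$ uniformly. Let $R=R(c)>0$ be the least radius for which the closed ball around $c$ contains more than half of $X$.
2. Independently choose $R'$ uniformly in $[R,2R]$, $\tau$ uniformly in $[-8R,8R]$, and a standard Gaussian vector $\mathbf g$.
3. Let $\Omega_0=\{y:\|y-c\|>R'\}$. Cut its complement into $\Omega_1$ and $\Omega_2$ by the hyperplane $\langle\mathbf g,y-c\rangle=\tau$. The children hold the sets $X\cap\Omega_i$.

We stop at depth $H=\lceil1120\ln(100n^2)\rceil$. Each level takes $O(dn)$ time. Put $L_0=100H(2+\sqrt{\ln2n})$ and $L=8L_0$.

A query follows the regions containing it. At a node $v$ on its path, let $Z_v$ be the set of points of $X$ outside the region of $q$. The sets $Z_v$ and the final leaf partition $P$.

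▶ **Lemma 12.** *For each fixed $q$, the following hold together with probability at least $0.98$. Every leaf has at most one point. At every node $v$ on the path of $q$, each $p\in Z_v$ satisfies $\|p-q\|\ge R/L_0$.*

**Proof.** Consider one node, and let $R^*=R(c^*)$ be the minimum of $R(c)$ over $X$. With probability more than $1/2$, the center $c$ is within $R^*$ of $c^*$, and then $R\le2R^*$. Assume this.

Each point of $X$ is at distance at least $R^*$ from at least half of $X$. Fewer than $|X|^2/4$ ordered pairs lie entirely in $\Omega_0$. So at least $|X|^2/4$ ordered pairs are at distance at least $R/2$ and have a point outside $\Omega_0$.

If the other point of such a pair is in $\Omega_0$, the pair is separated. Otherwise, let $a$ and $a'$ be the two values of $\langle\mathbf g,\cdot-c\rangle$. Each has variance at most $4R^2$, and so leaves $[-8R,8R]$ with probability at most $1/16$. Also $|a-a'|<R/4$ with probability less than $0.4$. Thus $\tau$ separates the pair with probability at least $(1-1/8-0.4)/64>1/140$.

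Each level therefore multiplies the expected number of unseparated pairs of distinct points by at most $1-1/1120$. At depth $H$ this expectation is at most $0.01$.

For the second claim, condition on a node of the path and on its center. Suppose that some $p\in Z_v$ is closer than $R/L_0$ to $q$. Then
$$\big|R'-\|q-c\|\big|\le R/L_0\qquad\text{or}\qquad|\tau-\langle\mathbf g,q-c\rangle|\le\Xi R/L_0,$$
where $\Xi=\max_{p\in X\setminus\{q\}}|\langle\mathbf g,p-q\rangle|/\|p-q\|$. Since $\mathbb E\,\Xi\le\sqrt{2\ln2n}$, this has probability at most $(2+\sqrt{\ln2n})/L_0=1/(100H)$. A union bound along the path completes the proof. ◀

**Proof of Lemma 10.** If the leaf of $q$ has more than one point, we return 0 and no blocks. Otherwise we compute its contribution exactly. A point of $P$ equal to $q$ lies in this leaf, so we may assume $S(q)<\infty$. Assume the event of Lemma 12.

At a node, give a point $y$ *index* 0 if $\|y-c\|\le4R$, and index $j\ge1$ if $2^{j+1}R<\|y-c\|\le2^{j+2}R$. Put $\ell_0=R/L_0$ and $\ell_j=2^jR$ for $j\ge1$.

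For $p\in Z_v$, at least one of $p$ and $q$ is within $2R$ of $c$. Let $j$ be the larger of their indices. Then $\|p-q\|$ lies in $[R/L_0,6R]$ if $j=0$, and in $[2^jR,2^{j+3}R]$ otherwise. In both cases,
$$\ell_j\le\|p-q\|\le L\ell_j.\tag{7}$$

*Part 1.* We claim that $|Z_v|f_p\le2\Lambda S(q)$ for all $p\in Z_v$. If $q\in\Omega_0$, the same $j$ serves all of $Z_v$ in (7), and the claim follows. Otherwise, more than half of $X$ is within $3R$ of $q$. Then $S(q)\ge|X|F(3R)/2$, while $f_p\le F(R/L_0)\le\Lambda F(3R)$.

Each node stores the three lists $X\setminus\Omega_i$. We estimate the contribution of each nonempty $Z_v$ from $r_0=\lceil20\Lambda/\epsilon^2\rceil$ independent uniform samples. The total variance is at most
$$\sum_v\frac{|Z_v|}{r_0}\sum_{p\in Z_v}f_p^2\le\frac{2\Lambda S(q)^2}{r_0}\le\frac{\epsilon^2S(q)^2}{10}.$$
Chebyshev's inequality now gives Part 1.

*Part 2.* The case $j=1$ of (1) gives $|\ln F(x')-\ln F(x)|\le2A^2|\ln(x'/x)|$. So for some $J=O(\log(1/\epsilon))$, a relative change of $2^{-J}$ in a distance causes a relative change of at most $\epsilon$ in $F$. Each node stores the following, omitting empty blocks.

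- For $i\in\{1,2\}$ and $j\le J$, the block formed by the points of $X\setminus\Omega_i$ of index $j$, with parameter $\ell_j$.
- For $j\le J$, the block $(X\setminus\Omega_0,\ell_j)$.
- The sum of $F(\|p-c\|)$ over the points $p\in X$ of index greater than $J$.

There are $O(nH)$ nodes, so this gives $\tilde O(n)$ blocks and takes $\tilde O(dn)$ time.

Initialize $S_0$ to the contribution of the leaf, and treat each node of the path as follows.

- If $q\in\Omega_i$ with $i\in\{1,2\}$, return the blocks of the first kind for that $i$, and add the stored sum to $S_0$.
- If $q\in\Omega_0$ has index $j\le J$, return $(X\setminus\Omega_0,\ell_j)$.
- If $q$ has index greater than $J$, add $|X\setminus\Omega_0|\,F(\|q-c\|)$ to $S_0$.

The returned blocks fit $q$ by (7). In each approximated term of $S_0$, a point within $2R$ of $c$ was replaced by $c$, while the true distance is at least $2^{J+1}R$. So that term has relative error at most $\epsilon$. ◀

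## 4 Hardness without Analyticity

The *Orthogonal Vectors* (OV) problem asks whether two lists of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair, one vector from each list. It is conjectured that no fixed $\zeta>0$ allows time $O(N^{2-\zeta})$ for every constant $c$. We use the following reduction.

▶ **Lemma 13** (Rubinstein [15, Theorem 3.1 and the proof of Theorem 4.1]). *For all $c,\beta>0$ there is $\delta\in(0,1)$ with the following property. In $\tilde O(N^{1+\beta})$ time, an OV instance can be turned into $O(N^\beta)$ pairs of lists $(P,Q)$, each list holding $N$ vectors in $\{0,1\}^{d_0}$. If an orthogonal pair exists, then for one of these $(P,Q)$, some $p\in P$ and $q\in Q$ are at Hamming distance exactly $h_0$. Otherwise all such distances are at least $h_0+\delta d_0$. The integers $h_0\le d_0=\log^{O(1)}N$ depend only on $N$, $c$ and $\beta$.*

▶ **Theorem 14.** *Let $F$ have Properties 1–3 and not be uniformly analytic. Suppose that for some constants $C\ge1$ and $0<\gamma<1$, an algorithm answers any batch of $N$ sum queries, each with probability at least $2/3$, in time*
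$$\tilde O\big((nd/\epsilon)^C+Nd^C\epsilon^{-1+\gamma}\big).$$
*Then for every $c$ and infinitely many $N$, OV can be solved in randomized time $O(N^{2-\gamma/(25C)})$, using this algorithm and $\log^{O(1)}N$ real constants that depend on $N$ but not on the instance.*

The conclusion contradicts the OV conjecture if the conjecture is assumed for such non-uniform algorithms at all large input sizes. This is stronger than its usual form.

**Proof.** Take $\beta=\gamma/(24C)$ in Lemma 13. For $s>0$, let $G_s(a)=G(sa)/G(s)$, which maps $[1,4]$ into $(0,1]$. Let $e_k$ be the supremum over $s$ of the best uniform error in approximating $G_s$ on $[2,3]$ by a polynomial of degree at most $k$. Put $\theta=\gamma\delta^2/400$.

*Choosing the degree.* We claim that $e_k>e^{-\theta k}$ for infinitely many $k$. Otherwise, consecutive best approximants of each $G_s$ differ by $O(e^{-\theta k})$ on $[2,3]$. By Bernstein's inequality, there is a fixed ellipse around $[2,3]$ inside which a polynomial of degree $k$ exceeds its maximum on $[2,3]$ by a factor of at most $e^{\theta k/2}$. The approximants therefore converge there to a holomorphic extension of $G_s$, bounded independently of $s$. Cauchy's estimate at $a=5/2$ and Property 3 then give (1), a contradiction.

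Take such a $k$, sufficiently large, and set
$$E=e^{-\theta k},\qquad\lambda=\delta^2k/64,\qquad m=\lfloor e^{\lambda/3}\rfloor,\qquad N=\lceil m^{6C}\rceil .$$
Then $E\ge m^{-\gamma/2}$. For some $s$, no polynomial of degree at most $k$ is within $E$ of $G_s$ on $[2,3]$. By compactness, this is already true on a finite subset $\{a_i\}$. Linear programming duality gives weights $\nu_i$ on this subset that annihilate all such polynomials and satisfy
$$\sum_i|\nu_i|=1,\qquad\sum_i\nu_iG_s(a_i)\ge E .$$

*Detecting one distance.* Let $\varphi(b)=\sqrt{\lambda/\pi}\,e^{-\lambda b^2}$. Its mass outside $[-1,1]$ is at most $e^{-\lambda}$. For $|y|\le1$, define
$$\kappa(y)=\sum_i\nu_i\int_{-1}^1G_s(a_i+by)\varphi(b)\,db .$$
Then $\kappa(0)\ge E/2$. For $\delta\le y\le1$ and $a\in[2,3]$, the integral with $a$ in place of $a_i$ is within $e^{-\lambda}$ of
$$\frac{\sqrt{\lambda/\pi}}{y}\int_1^4G_s(v)\,e^{-\lambda(v-a)^2/y^2}\,dv .$$
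Here $\lambda(v-a)^2/y^2\le k/16$. Replace the exponential by its Taylor polynomial of degree $\lfloor k/2\rfloor$, whose error is at most $(e/8)^{k/2}\le e^{-k/2}$. For large $k$, this changes the expression by at most $e^{-\lambda}$. The result is a polynomial in $a$ of degree at most $k$, which the weights annihilate. Hence
$$|\kappa(y)|\le2e^{-\lambda}\le2m^{-3}\qquad(\delta\le y\le1).$$

*Using sum queries.* For Boolean vectors $p,q$ at Hamming distance $\operatorname{ham}(p,q)$, put $y_{pq}=(\operatorname{ham}(p,q)-h_0)/d_0$. This takes only $d_0+1$ values. By Carathéodory's theorem, $\kappa$ agrees on these values with a combination of at most $d_0+2$ functions $G_s(a+by)$. Here $a\in[2,3]$, $0<|b|\le1$, and the coefficients have total absolute value at most 1. These data, with $s$ and $G(s)$, are the non-uniform constants.

For $b>0$, we have
$$s(a+by_{pq})=s\Big(a-\frac{bh_0}{d_0}\Big)+\frac{sb}{d_0}\operatorname{ham}(p,q),$$
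and the first term is positive. This is a squared Euclidean distance in $\mathbb R^{d_0+1}$: scale the cube, and offset the queries in one new coordinate. For $b<0$, complement the queries first. The constant term then becomes $s(a+b(1-h_0/d_0))$, which is also positive.

Now let $Z\subseteq P$ have at most $m$ points. With $\epsilon=E/(32m)$, at most $d_0+2$ batches of sum queries estimate $\sum_{p\in Z}\kappa(y_{pq})$ within $E/32$ for all $q\in Q$. Taking medians of $O(\log N)$ runs makes all estimates correct with high probability.

*Solving OV.* Remove duplicates from each $P$ and split it into groups of at most $m$ points. For each group, apply the above to a uniformly random subset $Z$. If there is no orthogonal pair, every estimate has absolute value at most $2m^{-2}+E/32<E/8$.

Otherwise, some pair has $y_{pq}=0$. Including or excluding this $p$ changes the true sum by at least $E/2$. So with probability at least $1/2$, that sum has absolute value at least $E/4$, and its estimate exceeds $E/8$ in absolute value. A constant number of repetitions distinguishes the two cases.

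Since $1/\epsilon\le32m^{1+\gamma/2}$, one batch costs $\tilde O(m^{3C}+Nm^{1-\gamma/2})$. There are $\tilde O(N^{1+\beta}/m)$ batches. The total time is $\tilde O(N^{2+\beta}m^{-\gamma/2})=\tilde O(N^{2-\gamma/(24C)})$. ◀
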